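# Moment-matched KAMA-NNs: the asymptotically optimal number of rotations for polynomially bounded activations

Claude

*Autonomous unpublished manuscript*

## Abstract

KAMA-NNs are neural networks whose weight matrices are products of Givens rotations. Choromanski, Pacchiano, Pennington and Tang proposed using $Ld\log d$ random rotations, with $L$ unspecified, to estimate PNG kernels more accurately than with unstructured Gaussian weights. We determine the optimal leading constant when the distribution of the rotations may be designed freely.

For every $\varepsilon>0$ and all large $d$, we construct a random layer with at most $(\frac12+\varepsilon)d\log_2d$ rotations. Its mean squared error is at most that of a Haar orthogonal layer plus $o(1/d)$, for every polynomially bounded Borel activation and uniformly over bounded inputs. A variant with $o(d)$ extra neurons also removes the variance of the linear Hermite component, which a Haar layer retains.

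Conversely, at width $(1+o(1))d$ and with the standard normalization, any distribution on $(\frac12-\varepsilon)d\log_2d$ rotations has non-vanishing worst-case bias for ReLU and for every bounded non-constant Lipschitz activation. The results are asymptotic, and the lower-order constants are not optimized.

## 1 Introduction

Orthogonal weights can improve the accuracy of random feature maps, and structured weights make these maps fast [Yu et al., 2016]. Products of Givens rotations offer both properties. The main theorem on random KAMA-NNs [Choromanski et al., 2019a, Theorem 2] asserts that $Ld\log d$ steps of Kac's random walk improve on unstructured weights by $\Omega(1/d)$ in mean squared error (MSE), for every PNG (Pointwise Nonlinear Gaussian) kernel. A related guarantee for the Gaussian kernel appears in [Choromanski et al., 2019b].

That theorem specifies neither the gain nor the number of rotations. It also needs two corrections: the gain can vanish, and the growth of the activation must be restricted (Remark 1). Moreover, Kac's walk is a costly choice. For the quadratic activation it needs at least $(3-o(1))d\ln d$ rotations to match unstructured weights (Remark 2).

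We show that the optimal count for the class of polynomially bounded activations is
$$\left(\tfrac12+o(1)\right)d\log_2d\approx0.7213\,d\ln d .$$
This is the cost of one Walsh–Hadamard transform. One randomized Hadamard transform is not enough, because it maps a coordinate vector to a vector of signs. We modify it with $O(d)$ rotations so that a fixed number of empirical moments of the output are nearly Gaussian for every input. The central limit theorem then converges so quickly that a short second transform suffices.

Our contributions are as follows.

- In Section 2 we construct moment-matched layers for all large $d$ and count their rotations.
- In Section 3 we discuss earlier work on what short products of rotations can achieve.
- In Section 4 we show that, for polynomially bounded activations, the square layer attains the full gain of Haar orthogonal weights, and a slightly wider layer can exceed it. We also give the matching lower bound on the number of rotations.

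The proofs are in the Appendix.

## 2 Moment-matched architectures

A *Givens rotation* rotates one coordinate plane and fixes the other coordinates. A *KAMA layer* with $d$ inputs, $m\ge d$ neurons and $k$ rotations has weight matrix
$$W=\operatorname{diag}(s_1,\dots,s_m)\,M_{[d]} .$$
Here $M$ is a product of $k$ Givens rotations of $\mathbb R^m$, and $M_{[d]}$ consists of its first $d$ columns. For $m>d$, the original definition rescales columns instead of rows. Our wide layer has equal scalars, so it fits both conventions.

For orthogonal $M$, let $\operatorname{cost}(M)$ be the least number of Givens factors in a factorization of $M$ into Givens rotations and signed permutations. Cost is subadditive under products and direct sums, and is at most $m(m-1)/2$ on $O(m)$. The normalized Walsh–Hadamard matrix $H_n$, whose first column is constant, has cost at most $\frac n2\log_2n$.

Conjugation by a signed permutation preserves the set of Givens rotations. A signed permutation of determinant one is a product of at most $m-1$ of them, as one sees by fixing one column at a time. Thus every $M\in SO(m)$ is a product of at most $\operatorname{cost}(M)+m$ Givens rotations.

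Let $\gamma_\ell=(2\ell-1)!!$ be the $2\ell$-th standard Gaussian moment. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2$ norm.

**Lemma 1 (moment matching).** *For all integers $p\ge2$ and $d\ge1$ there is a random $A\in O(d)$ with $\operatorname{cost}(A)\le\frac12d\log_2d+C_pd$ such that, for every unit vector $x$, the vector $Y=\sqrt d\,Ax$ satisfies*
$$\Big\|\sum_iY_i^{2\ell}-d\gamma_\ell\Big\|\le C_p\sqrt d\qquad(1\le\ell\le p),\tag{1}$$
$$\max_i\mathbb EY_i^{2\ell}\le C_{p,\ell}\qquad(\ell\ge1).\tag{2}$$

**Definition 1 (moment-matched layers).** Fix $p\ge4$ and put $c=1/(2p-2)$. For large $d$, let $n$ be the power of two in $[d^c,2d^c)$. Put $n'=n$ for the *square* layer and $n'=n-1$ for the *wide* layer. The matrix $M$ acts as follows.

1. Apply $A$, and then an independent uniform signed permutation.
2. Divide the first $2n'h$ coordinates into $h=\lfloor(d-1)/(2n')\rfloor$ blocks, each read as a vector in $\mathbb C^{n'}$. Call the remaining coordinates *spare*; there are between $1$ and $2n'$ of them. In the wide layer, prepend a complex zero to each block, using two of the additional coordinates of $\mathbb R^m$.
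3. Apply $H_n\operatorname{diag}(e^{\mathrm i\phi_1},\dots,e^{\mathrm i\phi_n})$ to each block. All phases in all blocks are independent and uniform.
4. If necessary, negate the last spare coordinate to make $\det M=1$.

The square layer has $m=d$ and independent scalars $s_i\sim\chi_d$. The wide layer has $m=d+2h=d+O(d^{1-c})$ and $s_i=\sqrt{dn/n'}$.

**Space and time complexity:** The number of rotations is at most
$$\tfrac12d\log_2d+C_pd+\tfrac m2(1+\log_2n)+m=\tfrac{1+c}2\,d\log_2d+O_p(d).\tag{3}$$
Each rotation is stored as two indices and an angle, and is applied in constant time. The distribution of the layer depends on neither the activation nor the inputs.

## 3 Capacity of short products of rotations

Much is known about Kac's walk, in which the planes and angles are independent and uniform. On the sphere, started from a coordinate vector, it has total variation cutoff at about $3.8916\,d\ln d$ steps [Jain and Mizgerd, 2026]. The mixing of several columns, and low-degree polynomial tests, are treated in [Pillai et al., 2026].

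Hadamard constructions typically use several full transforms, each implemented with $\frac12d\log_2d$ rotations. Structured orthogonal features use three [Yu et al., 2016]. Two suffice to make individual coordinates approximately Gaussian [Ben-Basat et al., 2026, Zilca and Mendelson, 2026]. Fastfood also uses two, and gives unbiased, nearly subgaussian estimates of radial kernels [Mahabadi et al., 2026]. Random butterflies cost as much as one transform and have been used for kernel quadrature [Munkhoeva et al., 2018], but we know of no guarantee that they attain the variance of Haar weights.

In the other direction, Ailon proved that the normalized Fourier transform needs $\frac12d\log_2d$ two-dimensional unitary gates. His proof [Ailon, 2013, inequality (2.1)] shows that every product $M$ of $k$ Givens rotations satisfies
$$\sum_{i,j}M_{ij}^2\log_2\frac1{M_{ij}^2}\le2k.\tag{4}$$
Our lower bound shows that accurate kernel estimation forces this entropy to be nearly maximal.

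## 4 Random moment-matched KAMA-NNs

**Definition 2 (PNG kernels).** The PNG kernel of a Borel function $f$, and its estimator from weight rows $w_1,\dots,w_m$, are
$$K_f(x,y)=\mathbb E_{w\sim\mathcal N(0,I_d)}\big[f(w^\top x)f(w^\top y)\big],\qquad \widehat K(x,y)=\frac1m\sum_{i=1}^mf(w_i^\top x)f(w_i^\top y).$$

We compare four estimators.

- $\mathrm{URN}_f$ uses $d$ independent standard Gaussian rows.
- $\mathrm{ORN}_f$ uses the rows of a Haar orthogonal matrix, with independent $\chi_d$ lengths.
- $\mathrm{MRN}_f$ and $\mathrm{MRN}^+_f$ use the square and wide layers of Definition 1.

Choose $X\in\mathbb R^{d\times2}$ with orthonormal columns whose span contains $x$ and $y$, and put
$$F(z)=f(z^\top X^\top x)\,f(z^\top X^\top y),\qquad z\in\mathbb R^2.$$
Norms of functions on $\mathbb R^2$ refer to $g\sim\mathcal N(0,I_2)$. Let $F_j$ be the Hermite component of $F$ of total degree $j$, so that $F_0=K_f(x,y)$. Define
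$$\mathcal V=\operatorname{Var}F(g),\qquad\Gamma_1=\|F_1\|^2=|\mathbb E[gF(g)]|^2,\qquad\Gamma_2=\|F_2\|^2=\tfrac12\big\|\mathbb E[(gg^\top-I)F(g)]\big\|_{\rm Frob}^2 .$$
These quantities do not depend on the choice of $X$, and $\mathrm{MSE}(\mathrm{URN}_f)=\mathcal V/d$.

We first record the benchmark. It follows from the spherical harmonic analysis of orthogonal Monte Carlo, as in [Petrovic et al., 2026]; we include a proof for completeness.

**Proposition 1 (orthogonal layers).** *If $F\in L^2$ and $d\ge3$, then, with an absolute implied constant,*
$$\mathrm{MSE}(\mathrm{ORN}_f(x,y))=\frac{\mathcal V-\Gamma_2}d+O(\mathcal Vd^{-3/2}).$$
*Every random square KAMA layer with independent $\chi_d$ scalars has MSE at least $\mathrm{MSE}(\mathrm{ORN}_f(x,y))$ at some pair $(Ox,Oy)$, $O\in O(d)$.*

Our main results follow. Call $(f,x,y)$ *$D$-bounded* if $|x|,|y|\le D$ and $f$ is Borel with $|f(t)|\le D(1+|t|)^D$ for all $t$. No continuity is assumed. Given $\varepsilon>0$, use Definition 1 with the least $p\ge4$ for which $c=1/(2p-2)\le\varepsilon$.

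**Theorem 1 (square layers).** *For $d\ge d_0(\varepsilon)$, the square layer has at most $(\frac12+\varepsilon)d\log_2d$ rotations, and every $D$-bounded triple satisfies*
$$\mathrm{MSE}(\mathrm{MRN}_f(x,y))\le\mathrm{MSE}(\mathrm{URN}_f(x,y))-\frac{\Gamma_2}d+\frac{C_{\varepsilon,D}}{d^{1+c}}.$$

**Theorem 2 (wide layers).** *For $d\ge d_0(\varepsilon)$, the wide layer has $m=d+O(d^{1-c})$ neurons and at most $(\frac12+\varepsilon)d\log_2d$ rotations, and every $D$-bounded triple satisfies*
$$\mathrm{MSE}(\mathrm{MRN}^+_f(x,y))\le\frac{\mathcal V-\Gamma_1-\Gamma_2}m+\frac{C_{\varepsilon,D}}{d^{1+c}}.$$

**Theorem 3 (lower bound).** *Fix $0<\varepsilon<\frac12$. For each $d$, take a KAMA layer with $m=(1+o(1))d$ neurons and at most $(\frac12-\varepsilon)d\log_2d$ rotations. The rotations and scalars may have any joint distribution. Assume one of the following.*

*(a) The activation $f$ is ReLU, or is bounded, non-constant and Lipschitz; and $\frac1m\sum_i\mathbb E(s_i^2/d-1)^2\to0$.*

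*(b) The activation is $f=\cos+\sin$, for which $K_f(x,y)=e^{-|x-y|^2/2}$; the scalars are arbitrary.*

*Then*
$$\liminf_{d\to\infty}\ \sup_{|x|=|y|=1}\big|\mathbb E\widehat K(x,y)-K_f(x,y)\big|>0 .$$

Both of our layers satisfy the scalar condition in (a). For the activations of Theorem 3, the best worst-case MSE therefore drops from order one to order at most $1/d$ at $\frac12d\log_2d$ rotations. Letting $\varepsilon$ decrease sufficiently slowly gives layers with $(\frac12+o(1))d\log_2d$ rotations whose remainder is $o(1/d)$ for every fixed $D$.

By Proposition 1, no square layer with independent $\chi_d$ scalars has a larger leading gain than $\Gamma_2$ uniformly over all orientations of the inputs. For unit vectors at angle $\theta$ and $f=\operatorname{sgn}$, this gain is $\Gamma_2=4\sin^2\theta/\pi^2$.

Theorem 2 beats Haar orthogonal weights at leading order whenever $\Gamma_1>0$. For ReLU at $x=y$ with $|x|=1$, we have $\mathcal V=5/4$, $\Gamma_1=2/\pi$ and $\Gamma_2=1/2$. The leading coefficient of $1/d$ is then $1.25$ for URN, $0.75$ for ORN, and at most $0.114$ for the wide layer. The extra gain arises because the weight rows in each block sum to zero, an idea taken from simplex random features [Reid et al., 2023].

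**Remark 1 (the earlier statement).** Theorems 1 and 2 of [Choromanski et al., 2019a] assert a positive gain for every $f$ and all bounded inputs away from the origin. This fails for $f=\operatorname{sgn}$ and $x=y$, where $\mathcal V=0$. One can also have $\Gamma_2=0<\mathcal V$, for example with $f(t)=t^3-3t$ and orthonormal $x,y$.

Their Theorem 2 also needs a growth condition. Take $f=\exp$ and $x=y=e_1$. With probability $d^{-2L+o(1)}$, none of $Ld\ln d$ Kac rotations touches the first coordinate. The estimator is then at least $e^{2s_1}/d$ with $s_1\sim\chi_d$, so its MSE diverges.

**Remark 2 (comparison with Kac's walk).** One Kac step on the unit sphere multiplies the expectation of $\sum_ix_i^4-3/(d+2)$ by $\lambda=1-\frac{d+2}{2d(d-1)}$ [Carlen et al., 2003]. For $f(t)=t^2$, $x=y=e_1$ and $\chi_d$ scalars, the bias after $k$ steps is therefore $(d-1)\lambda^k$. Since $\mathrm{MSE}(\mathrm{URN}_f)=96/d$, matching URN requires $k\ge3d\ln d-O(d)$. This is more than four times our optimal count.

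## 5 Conclusions

For polynomially bounded activations, $(\frac12+o(1))d\log_2d$ rotations give the accuracy of a Haar orthogonal layer, and $o(d)$ extra neurons remove the linear part of the variance as well. At this width, the leading constant in the rotation count cannot be lowered for this class. The lower bound does not cover every individual activation; in particular, it leaves the sign function open. We have not estimated the constants $C_p$ and make no claim about performance in moderate dimension.

## Appendix

### A Proof of Lemma 1

Constants in this section depend only on $p$ and on the moment order under consideration.

#### A.1 A fixed orthogonal matrix with Gaussian row moments

**Lemma 2.** *There are a power of two $q$ and a matrix $Q\in O(q)$ such that $\frac1q\sum_b(qQ_{ab}^2)^\ell=\gamma_\ell$ for every row $a$ and all $1\le\ell\le p$.*

*Proof.* Consider the orthogonal matrices whose order $q$ is a power of two and whose moments $\mu_\ell=\frac1q\sum_b(qQ_{ab}^2)^\ell$, $\ell\le p$, do not depend on $a$. Let $\mathcal S\subset\mathbb R^{p-1}$ be the set of their vectors $(\ln\mu_\ell)_{\ell=2}^p$. Kronecker products show that $\mathcal S$ is closed under addition. We must prove that $\tau=(\ln\gamma_\ell)_{\ell=2}^p$ belongs to $\mathcal S$.

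*Step 1: $\tau$ is interior to $\overline{\mathcal S}$.* Use the classical skew-Hadamard doubling
$$E_1=0,\qquad E_{2r}=\begin{pmatrix}E_r&E_r+I\\E_r-I&-E_r\end{pmatrix}.$$
By induction, $E_r$ is skew-symmetric, its off-diagonal entries are $\pm1$, and $E_r^2=-(r-1)I$. For $r\ge2$ and $y\in[0,1]$, the matrix
$$Q_{r,y}=\sqrt{\frac yr}\,I+\sqrt{\frac{r-y}{r(r-1)}}\,E_r$$
is therefore orthogonal. Its row moments are
$$\frac{y^\ell}r+\Big(1-\frac1r\Big)\Big(1+\frac{1-y}{r-1}\Big)^\ell=1+\frac{v_\ell(y)}r+O(r^{-2}),\qquad v_\ell(y)=y^\ell-1+\ell(1-y).$$
Taking $\lfloor\lambda r\rfloor$ Kronecker factors and letting $r\to\infty$ shows that $\lambda v(y)\in\overline{\mathcal S}$ for all $\lambda>0$. Hence $\overline{\mathcal S}$ contains the closed convex cone $\mathcal C$ generated by the vectors $v(y)$.

Frullani's integral gives $\ln(2j+1)=\int_0^\infty(1-e^{-jt})e^{-t/2}\,dt/t$. Summing over $0\le j<\ell$ yields
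$$\tau=\int_0^\infty v(e^{-t})\,\frac{e^{-t/2}}{t(1-e^{-t})}\,dt\in\mathcal C .$$
If $\tau$ were not interior to $\mathcal C$, some nonzero linear functional would be nonnegative on $\mathcal C$ and zero at $\tau$. It would then vanish on $v(y)$ for all $y\in(0,1)$. This is impossible, because $v_2,\dots,v_p$ have distinct degrees.

*Step 2: $\mathcal S$ contains nonempty open sets arbitrarily near $0$.* The matrix $Q_{2,1-u}$ has moments $\mu_\ell(u)=\frac12[(1+u)^\ell+(1-u)^\ell]$. Thus the curve $\psi(u)=(\ln\mu_\ell(u))_{\ell=2}^p$, $0\le u\le1$, lies in $\mathcal S$ and starts at $0$.

The point $\mathrm i\tan(\pi/(2\ell))$ is a root of $\mu_\ell$ but of no $\mu_j$ with $j<\ell$. Comparing poles shows that the rational functions $\mu_\ell'/\mu_\ell$ are linearly independent. Every interval $(0,\delta)$ therefore contains points $u_2,\dots,u_p$ at which the vectors $\psi'(u_j)$ are independent. The inverse function theorem, applied to $\sum_j\psi(u_j)$, proves the claim.

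Finally, choose a nonempty open set $\mathcal O\subset\mathcal S$ so near $0$ that $\tau-\mathcal O\subset\overline{\mathcal S}$. The open set $\tau-\mathcal O$ meets $\mathcal S$, so $\tau\in\mathcal S+\mathcal S\subset\mathcal S$. ∎

#### A.2 Dimensions that are powers of two

Let $d=N$ be a power of two. If $N\le q^2$, take $A=I$ and adjust the constants.

Otherwise let $\mathbb F$ be the field with $N/q>q$ elements. Choose an $\mathbb F_2$-subspace $U\subset\mathbb F$ with $|U|=q$ and $1\notin U$. Since $1+u\ne0$ for $u\in U$, the affine subspaces
$$\{(u,(1+u)v):u\in U\},\qquad v\in\mathbb F,$$
partition $U\times\mathbb F$. This is an affine analogue of the spreads of finite geometry.

Index the rows of $H_N$ by $\xi\in U\times\mathbb F$ and its columns by the $\mathbb F_2$-linear functionals $\lambda$ on this space. Its entries are then $N^{-1/2}(-1)^{\lambda(\xi)}$. Index the columns of $Q$ by the dual space $U^*$, and put $H_U=(q^{-1/2}(-1)^{\omega(u)})_{\omega\in U^*,u\in U}$.

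Apply $QH_U$ to the $q$ rows of $H_N$ in each affine subspace. The resulting orthogonal matrix $B$ has cost at most $\frac N2\log_2N+\frac{qN}2$. By orthogonality of characters, row $(v,a)$ of $\sqrt NB$ is
$$b_{v,a}(\lambda)=(-1)^{\lambda(0,v)}\sqrt q\,Q_{a,\lambda_v},\qquad\text{where }\lambda_v(u)=\lambda(u,uv).$$
In particular, $|b_{v,a}|\le\sqrt q$.

Call a pair of rows $(v,a),(v',a')$ *good* if the linear map
$$(e,u,e',u')\mapsto(u,(e+u)v)+(u',(e'+u')v')$$
is injective on $(\mathbb F_2\times U)^2$. For a good pair and uniform $\lambda$, the four objects $\lambda(0,v),\lambda_v,\lambda(0,v'),\lambda_{v'}$ are independent and uniform. The two rows are then independent symmetric random variables whose moments are Gaussian up to order $2p$.

A nonzero kernel element has $u=u'$ and $(e+u)v=(e'+u)v'$. Because $1\notin U$, the coefficients $e+u$ and $e'+u$ are not both zero. Each of the fewer than $4q$ nonzero triples $(e,e',u)$ therefore accounts for at most $N/q$ pairs $(v,v')$. So at most $4q^2N$ ordered pairs of rows are not good.

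Set $A=B\Pi$, with $\Pi$ a uniform signed permutation. Then $Y_i=\sum_j\epsilon_jx_jb_i(\pi(j))$, with independent uniform signs $\epsilon_j$ and a uniform permutation $\pi$. Khintchine's inequality gives $\mathbb EY_i^{2\ell}\le q^\ell\gamma_\ell$, which is (2).

For a good pair $i,i'$ and $0\le\ell,\ell'\le p$, expand $\mathbb EY_i^{2\ell}Y_{i'}^{2\ell'}$. Only tuples in which each index occurs an even number of times contribute. Their weights $\prod x_j$ are nonnegative and sum to $\mathbb E(\sum_j\epsilon_jx_j)^{2\ell+2\ell'}\le\gamma_{2p}$.

Each such tuple has at most $2p$ distinct indices. Their images under $\pi$ are within total variation $O(1/N)$ of independent uniform columns. With independent columns, the expectation is unchanged when the two rows are replaced by independent standard Gaussians. Since the entries are bounded,
$$\mathbb EY_i^{2\ell}Y_{i'}^{2\ell'}=\gamma_\ell\gamma_{\ell'}+O(1/N),\qquad\text{with }\gamma_0=1 .$$
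Thus $\mathbb E(Y_i^{2\ell}-\gamma_\ell)(Y_{i'}^{2\ell}-\gamma_\ell)=O(1/N)$ for good pairs. By (2), it is $O(1)$ for the other $O(N)$ pairs. Summing proves (1).

#### A.3 All dimensions

If $d$ is not a power of two, write $d=N+d'$, where $N$ is a power of two and $1\le d'<N$. Let $P_0$ be the projection onto the first $N$ coordinates.

There is an orthogonal $S$ of cost at most $d-1$ such that $S^\top P_0S$ has constant diagonal [Bendel and Mickey, 1978]. To see this, choose one diagonal entry above the average and one below it. By continuity, a rotation in their plane makes one of them equal to the average and changes no other diagonal entry. Repeat this at most $d-1$ times.

Define $A_d=(A_N\oplus A_{d'})S\Pi$ recursively, with independent factors. Let $\rho$ and $\rho'$ be the squared norms of the two parts of $S\Pi x$, divided by $N/d$ and $d'/d$ respectively. We claim that, for every integer $\ell\ge1$,
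$$\|\rho^\ell-1\|\le C_\ell/\sqrt N,\qquad\|\rho'^{\,\ell}-1\|\le C_\ell/\sqrt{d'}.\tag{5}$$

In either case the relevant matrix is a projection $P$ of rank $r\in\{N,d'\}$ with constant diagonal $a=r/d$. The normalized squared norm equals $1+\zeta$, where
$$\zeta=a^{-1}\sum_{i\ne j}P_{\pi(i)\pi(j)}\epsilon_i\epsilon_jx_ix_j .$$
Its variance given $\pi$ is $v(\pi)=2a^{-2}\sum_{i\ne j}P_{\pi(i)\pi(j)}^2x_i^2x_j^2$. Since $|P_{ij}|\le a$, we have $v(\pi)\le2$. Since $\sum_{i\ne j}P_{ij}^2=da(1-a)$, we also have
$$\mathbb Ev(\pi)\le\frac{2(1-a)}{a(d-1)}\le\frac2r .$$
Hypercontractivity for quadratic polynomials in independent signs [Bonami, 1970] gives $\mathbb E[\zeta^{2j}\mid\pi]\le(2j-1)^{2j}v(\pi)^j$. Hence $\mathbb E\zeta^{2j}\le C_j/r$ for every $j\ge1$, and (5) follows from the binomial theorem.

Let $\Delta_N$ and $\Delta_{d'}$ be the centered sums in (1) for the two normalized parts, with an arbitrary unit vector in place of a part that vanishes. Then
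$$\sum_iY_i^{2\ell}-d\gamma_\ell=\rho^\ell\Delta_N+\rho'^{\,\ell}\Delta_{d'}+\gamma_\ell\big[N(\rho^\ell-1)+d'(\rho'^{\,\ell}-1)\big].$$
Let $e(d)$ and $u(d)$ be the suprema over unit $x$ of the left sides of (1) and (2). Conditioning on $\Pi$ and using (5) and A.2 gives
$$e(d)\le\Big(1+\frac C{\sqrt{d'}}\Big)e(d')+C\sqrt d,\qquad u(d)\le\max\Big\{C,\Big(1+\frac C{\sqrt{d'}}\Big)u(d')\Big\}.$$
The dimension more than halves at each step, and the recursion stops at a power of two. The product of the factors $1+C/\sqrt{d'}$ is therefore bounded, which proves (1) and (2).

The powers of two used sum to $d$, and the matrices $S$ have total cost at most $2d$. This gives the cost bound. ∎

### B A local limit lemma for one block

Let $J=\{1,\dots,n\}$ for the square layer and $J=\{2,\dots,n\}$ for the wide layer. Write $\omega_{aj}=\sqrt n(H_n)_{aj}\in\{\pm1\}$. Acting on two columns at once, a block takes $2n'$ inputs in $\mathbb R^2$, paired as $V_j\in\mathbb C^2$. Its $2n$ outputs are the real and imaginary parts of
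$$Z_a=\frac1{\sqrt{n'}}\sum_{j\in J}\omega_{aj}e^{\mathrm i\phi_j}V_j .$$

With independent standard Gaussian inputs, two distinct outputs $(g,g')$ are jointly Gaussian. Each is standard, and their cross-covariance is $\varrho I_2$. Here $\varrho=0$ for the square layer and $\varrho\in\{0,-1/(n-1)\}$ for the wide layer.

The next lemma adapts the classical Fourier proof that matching moments accelerates the central limit theorem [Bhattacharya and Rao, 1976]. The phases provide smoothing even when the inputs are discrete.

**Lemma 3.** *Let $0<\kappa\le1/10$ and $L=n^\kappa$. Let $\mu$ be a symmetric law on $\{v\in\mathbb R^2:|v|\le L\}$ with identity covariance, and put*
$$\eta=\max_{2\le\ell\le p}\ \sup_{|u|=1}\Big|\int(u^\top v)^{2\ell}\,d\mu(v)-\gamma_\ell\Big|.$$
*With independent inputs of law $\mu$, any two distinct outputs $(z,z')$ and their Gaussian counterparts satisfy*
$$d_{\rm TV}\big((z,z'),(g,g')\big)\le C_{p,\kappa}L^{6p+18}\big(\eta/n+n^{-p}\big).$$

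*Proof.* We may assume that $n$ is large. Suppose $z$ comes from $Z_a$ and $z'$ from $Z_{a'}$. For $\theta=(\theta_1,\theta_2)\in\mathbb R^4$,
$$\theta_1^\top z+\theta_2^\top z'=\frac1{\sqrt{n'}}\sum_{j\in J}\operatorname{Re}\big(e^{\mathrm i\phi_j}T_j^*V_j\big),\qquad T_j=\alpha\omega_{aj}\theta_1+\alpha'\omega_{a'j}\theta_2,$$
where $\alpha,\alpha'\in\{1,\mathrm i\}$. Note that $|T_j|^2\le2|\theta|^2$.

If $a\ne a'$, split $J$ into two parts according to the sign of $\omega_{aj}\omega_{a'j}$. If $a=a'$, then $\alpha\ne\alpha'$, and we split $J$ as evenly as possible. Each part has $n/2$ or $n/2-1$ elements, and on each part $T_j$ equals a single vector $T$ up to sign. At least one part has $|T|\ge|\theta|$: this follows from the parallelogram law if $a\ne a'$, and $|T|=|\theta|$ if $a=a'$.

Let $\mathcal E$ be the event that $\sum_{j\in I}V_jV_j^*\succeq\frac n2I_2$ for both parts $I$. It does not depend on $\theta$. Since $\mathbb EV_jV_j^*=2I_2$ and $|V_j|^2\le2L^2$, Hoeffding's inequality applied entrywise gives
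$$\mathbb P(\mathcal E^c)\le Ce^{-n/(CL^4)}\le Cn^{-p}.$$
Let $\nu(\cdot)=\mathbb P((z,z')\in\cdot\,,\ \mathcal E)$.

*Low frequencies.* For $|\xi|\le1$, Taylor's formula for the cosine gives
$$|\widehat\mu(\xi)-e^{-|\xi|^2/2}|\le C\eta|\xi|^4+C(L|\xi|)^{2p+2}.$$
Let $|\theta|\le L^2$. Given the phases, the characteristic function of $(z,z')$ is a product of $2n'$ factors $\widehat\mu(\xi)$, each with $|\xi|^2\le2L^4/n'$. Replace these factors one at a time by Gaussian ones, average over the phases, and add $\mathbb P(\mathcal E^c)$. This gives
$$\big|\widehat\nu(\theta)-\mathbb Ee^{\mathrm i\theta^\top(g,g')}\big|\le CL^{6p+6}(\eta/n+n^{-p}).\tag{6}$$

*High frequencies.* Work on $\mathcal E$, in a part with $|T|\ge|\theta|$. The numbers $|T^*V_j|^2$ sum to at least $n|T|^2/2$, and each is at most $2L^2|T|^2$. Those below $|T|^2/2$ contribute at most $n|T|^2/4$. So at least $n/(8L^2)$ of them are at least $|\theta|^2/2$.

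Given the inputs, the characteristic function is $\prod_jJ_0(|T_j^*V_j|/\sqrt{n'})$, where $J_0$ is the Bessel function. There is an absolute $c_0>0$ with $|J_0(t)|\le(1+c_0t^2)^{-1/4}$. This follows from $J_0(t)=1-t^2/4+O(t^4)$, from $|J_0(t)|<1$ for $t\ne0$, and from $J_0(t)=O(|t|^{-1/2})$. By Bernoulli's inequality, for any fixed $r$ and large $n$,
$$|\widehat\nu(\theta)|\le\Big(1+\frac{c_0|\theta|^2}{2n}\Big)^{-n/(32L^2)}\le\Big(1+\frac{c_0|\theta|^2}{64rL^2}\Big)^{-r}.$$
For $r>2$, the integral of this bound over $|\theta|>L^2$ is at most $C_rL^{8-2r}$. This is $O(n^{-p})$ when $r$ is large in terms of $p$ and $\kappa$. The Gaussian characteristic function is at most $e^{-|\theta|^2/4}$, so its tail integral is also $O(n^{-p})$.

By Fourier inversion and (6), $\nu$ has a density within $CL^{6p+14}(\eta/n+n^{-p})$ of the density of $(g,g')$, uniformly on $\mathbb R^4$. The law of $(z,z')$ dominates $\nu$. Hence the total variation distance is at most this uniform error times the volume $CL^4$ of the ball of radius $L$, plus the Gaussian mass outside that ball. ∎

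### C Proof of Proposition 1

We first record an identity that is also used in Appendix D. Write $F_2(z)=z^\top\Theta z-\operatorname{tr}\Theta$ with $\Theta$ symmetric. If $\sum_{i\le m}z_iz_i^\top=tI_2$, then
$$\sum_iF_2(\sigma_iz_i)=\sum_i(\sigma_i^2-1)\,z_i^\top\Theta z_i+(t-m)\operatorname{tr}\Theta .\tag{7}$$

Let $u_i$ be the Haar rows, and take $z_i=\sqrt dX^\top u_i$, $\sigma_i=s_i/\sqrt d$ and $t=m=d$. The variables $\sigma_i^2-1$ are centered, have variance $2/d$, and are independent of each other and of the $z_i$. So (7) has $L^2$ norm $O(\|F_2\|)$.

Put $G=F-F_0-F_2$ and $\overline G(u)=\mathbb E_{s\sim\chi_d}G(sX^\top u)$. On the sphere, $\overline G$ has mean zero and norm at most $\|G\|$.

Let $P$ be a spherical harmonic of degree two and unit norm, and let $w\sim\mathcal N(0,I_d)$. Then $|w|^2P(w/|w|)$ is a Hermite polynomial of degree two, so it is orthogonal to $G(X^\top w)$. Therefore
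$$|\langle\overline G,P\rangle|=\big|\mathbb E\big[G(X^\top w)P(w/|w|)(1-|w|^2/d)\big]\big|\le\|G\|\sqrt{2/d}.$$

By the Funk–Hecke formula, averaging over the equator $u^\perp$ annihilates harmonics of odd degree. It multiplies those of degree $2j$ by $(-1)^j\prod_{l=1}^j\frac{2l-1}{d+2l-3}$. This multiplier is $-1/(d-1)$ for $j=1$ and has modulus at most $3/(d^2-1)$ for $j\ge2$. Hence $\mathbb E\,\overline G(u_1)\overline G(u_2)=O(\|G\|^2/d^2)$, and
$$\Big\|\sum_iG(\sigma_iz_i)\Big\|^2=(d+O(1))\|G\|^2 .$$
Since $\|G\|^2=\mathcal V-\Gamma_2$, the Cauchy–Schwarz inequality gives the expansion.

For the last assertion, let $O$ be Haar and independent of the layer. Then $MO$ is Haar, so the average over $O$ of the MSE at $(Ox,Oy)$ equals $\mathrm{MSE}(\mathrm{ORN}_f(x,y))$. ∎

### D Proof of Theorems 1 and 2

The rotation counts follow from (3). We treat the two error bounds together.

Let $v_l$ be the rows of $\sqrt dAX$, and let $z_i$ be the rows of $\sqrt{dn/n'}\,M_{[d]}X$. Put $\sigma_i=s_i/\sqrt d$ for the square layer and $\sigma_i=1$ for the wide layer. Then $\widehat K=\frac1m\sum_iF(\sigma_iz_i)$. Define
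$$G=F-F_0-F_2\quad\text{(square)},\qquad G=F-F_0-F_1-F_2\quad\text{(wide)}.$$
Since $n\ge d^c$, it suffices to prove
$$m^2\,\mathrm{MSE}\le m\|G\|^2+Cd/n.\tag{8}$$

Let $L=n^\kappa$, where $\kappa\le1/10$ will be chosen at the end. Constants may depend on $p$, $D$ and $\kappa$. The notation $\widetilde O(\cdot)$ also hides a power of $L$ whose exponent depends only on $p$ and $D$.

**Step 1: reduction to bounded block sums.** Up to sign, each $z_i$ is a combination of the $v_l$ with independent random signs. The coefficients are independent of $A$ and of these signs, and their squares sum to at most $2$. By (2) and the inequalities of Khintchine and Jensen, every fixed moment of $z_i$ and of $\sigma_iz_i$ is bounded uniformly in $d$ and $i$.

We have $|G(z)|\le C(1+|z|)^{2D+2}$. The truncation $G_L=G\,\mathbf 1_{\{|z|\le L\}}$ thus satisfies $\sup|G_L|=\widetilde O(1)$. Since $L$ is at least a fixed power of $d$, the moment bounds give $\|(G-G_L)(\sigma_iz_i)\|=O(d^{-10})$ and $\|G-G_L\|=O(d^{-10})$.

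Identity (7) applies with $t=dn/n'=m+O(1)$, and shows that $\|\sum_iF_2(\sigma_iz_i)\|=O(1)$. In the wide layer, $\sum_aZ_a=0$ in every block, so the linear function $F_1$ sums to zero over each block. There are at most $2n$ spare coordinates.

Let $S_\beta$ be the sum of $G_L(\sigma_iz_i)$ over block $\beta$, and let $S=\sum_\beta S_\beta$. The preceding estimates give
$$\|m(\widehat K-K_f)-S\|\le Cn.\tag{9}$$

**Step 2: Gaussian inputs.** For bounded Borel $\psi$, the function $u\mapsto\mathbb E\psi(\sqrt u\,g)$ has first and second derivatives $O(\sup|\psi|)$ on $[\frac12,\frac32]$, by differentiation of the Gaussian density. Since the function is also bounded, its linear Taylor remainder at $1$ is at most $C\sup|\psi|\,(u-1)^2$ for all $u\ge0$. As $\mathbb E\sigma_i^2=1$ and $\operatorname{Var}\sigma_i^2\le2/d$,
$$|\mathbb E\psi(\sigma_ig)-\mathbb E\psi(g)|\le C\sup|\psi|/d .$$
Consequently, for the Gaussian pair of Appendix B and $i\ne i'$,
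$$\begin{aligned}\mathbb EG_L(\sigma_ig)&=\widetilde O(1/d),\\ \mathbb EG_L(\sigma_ig)^2&=\|G\|^2+\widetilde O(1/d),\\ \mathbb EG_L(\sigma_ig)G_L(\sigma_{i'}g')&=\widetilde O(1/d+n^{-3}).\end{aligned}\tag{10}$$
For the square layer, the last line follows from independence. For the wide layer, it follows from Mehler's formula $\mathbb EG(g)G(g')=\sum_{j\ge3}\varrho^j\|F_j\|^2$.

**Step 3: one block.** By (2), the event $\mathcal A=\{\max_l|v_l|\le L\}$ has probability $1-O(d^{-10})$. Condition on a value of $A$ in this event.

Let $\mu=\frac1{2d}\sum_l(\delta_{v_l}+\delta_{-v_l})$. It has identity covariance because $AX$ has orthonormal columns. Define $\eta$ as in Lemma 3.

A homogeneous polynomial of degree $2\ell$ on $\mathbb R^2$ is determined by its values at $2\ell+1$ fixed, pairwise non-parallel unit vectors. Its supremum on the circle is thus at most a constant times the sum of the absolute values there. Applying (1) in those directions gives the unconditional bound $\mathbb E\eta^2\le C/d$.

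The inputs of a block are sampled without replacement from the $v_l$ and given independent signs. Their law is within total variation $4n^2/d$ of independent samples from $\mu$. Put
$$\delta=\eta/n+n^{-p}+n^2/d .$$
Lemma 3 and (10) show that, on $\mathcal A$,
$$\mathbb E[S_\beta\mid A]=\widetilde O(n\delta),\qquad\mathbb E[S_\beta^2\mid A]\le2n\|G\|^2+\widetilde O(n^2\delta+1/n).\tag{11}$$
Since $d\asymp n^{2p-2}$ and $p\ge4$, we also have
$$\|\delta\|\le\frac C{n\sqrt d}.\tag{12}$$

**Step 4: two blocks.** Put $b=2n'$. The Kneser graph joins disjoint $b$-subsets of $\{1,\dots,d\}$. Its normalized adjacency operator has eigenvalues
$$(-1)^j\prod_{l=0}^{j-1}\frac{b-l}{d-b-l},\qquad0\le j\le b,$$
where $j=0$ corresponds to the constants [Lovász, 1979]. For $d>2b$, a uniform pair of disjoint $b$-sets $I,I'$ and any function $\Psi$ therefore satisfy
$$\mathbb E\Psi(I)\Psi(I')\le(\mathbb E\Psi)^2+\Big(\frac b{d-b}\Big)^2\operatorname{Var}\Psi .$$

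Given $A$ and the index sets assigned to the blocks, the sums $S_\beta$ are independent. Each has conditional mean $\Psi(I)$, where $I$ is its index set and $\Psi=\widetilde O(n)$ is the same function for all blocks. Hence, for $\beta\ne\beta'$ and on $\mathcal A$,
$$\mathbb E[S_\beta S_{\beta'}\mid A]\le\widetilde O(n^2\delta^2+n^4/d^2).\tag{13}$$

**Step 5: summation.** There are $h\le d/n$ blocks, and $2nh\le m$. Sum (11) and (13), and then use (12). The event $\mathcal A^c$ contributes only $\widetilde O(d^{-8})$. We obtain
$$\begin{aligned}\mathbb ES^2&\le m\|G\|^2+\widetilde O\big(dn\,\mathbb E\delta+d/n^2+d^2\,\mathbb E\delta^2+n^2\big)\\&\le m\|G\|^2+\widetilde O\big(\sqrt d+d/n^2+n^2\big).\end{aligned}$$
Since $n=O(d^{1/6})$, the error is $\widetilde O(d/n^2)$. Choose $\kappa$ so small that the hidden power of $L$ is at most $n$. Then $\mathbb ES^2\le m\|G\|^2+Cd/n$.

By (9), passing from $S$ to $m(\widehat K-K_f)$ adds $O(n\sqrt d+n^2)=O(d/n)$. This proves (8). ∎

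### E Proof of Theorem 3

Suppose that the worst-case bias tends to zero along a subsequence, and take all limits along it. The bias averaged over any random pair of unit vectors independent of the layer then tends to zero as well.

Choose a uniform row index $I$, and put
$$w=\sqrt d\,(M_{Ij})_{j\le d},\qquad\sigma=|s_I|/\sqrt d .$$
Then $|w|^2\le d$. Every test distribution below is invariant under $(x,y)\mapsto(-x,-y)$, so the sign of $s_I$ plays no role.

**Step 1: $\sigma\to1$ in probability.** In case (a), this follows from the hypothesis.

In case (b), we have $f(a)f(b)=\cos(a-b)+\sin(a+b)$. Use a uniformly rotated pair of unit vectors at distance $t\in\{1,\sqrt2\}$. The sine term has mean zero. One coordinate of a uniform point on $\sqrt d\,S^{d-1}$ converges in total variation to a standard Gaussian. Hence
$$\mathbb E\exp\Big(-\frac{t^2\sigma^2|w|^2}{2d}\Big)\to e^{-t^2/2}.$$
Thus $\exp(-\sigma^2|w|^2/(2d))$ has limiting mean $e^{-1/2}$ and limiting variance zero. Also, $|w|^2/d$ is at most $1$ and has mean $d/m\to1$. It follows that $\sigma\to1$ in probability.

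**Step 2: sparse inputs lose energy.** An entry with $w_j^2\le d^\varepsilon$ has $\log_2(1/M_{Ij}^2)\ge(1-\varepsilon)\log_2d$. By (4),
$$\mathbb E\,\frac1d\sum_jw_j^2\,\mathbf 1_{\{w_j^2\le d^\varepsilon\}}\le\frac{1-2\varepsilon}{1-\varepsilon}\le1-\varepsilon .$$

Let $R=\ln d$. The number of disjoint intervals $(R^{2j},R^{2j+2}]$ contained in $[1,d^\varepsilon]$ tends to infinity. So one of them, say $(\lambda,\lambda R^2]$, satisfies
$$\mathbb E\,\frac1d\sum_jw_j^2\,\mathbf 1_{\{\lambda<w_j^2\le\lambda R^2\}}=o(1).$$
Define $\tau\in[0,1]$ by $\tau^2=\frac1d\sum_jw_j^2\mathbf 1_{\{w_j^2\le\lambda\}}$. Then $\mathbb E\tau^2\le1-\varepsilon$.

Let $\mathcal J$ be an independent uniform set of $r=\lceil\lambda R\rceil$ input coordinates, so that $r\to\infty$. Put $T=\frac1r\sum_{j\in\mathcal J}w_j^2$, and split this sum into three parts.

- The part with $w_j^2\le\lambda$ has conditional mean $\tau^2$ and conditional variance at most $\lambda/r\le1/R$, given $w$.
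- The part with $\lambda<w_j^2\le\lambda R^2$ has mean $o(1)$.
- At most $d/(\lambda R^2)$ indices have $w_j^2>\lambda R^2$, and $\mathcal J$ contains one of them with probability at most $2/R$.

Thus $T-\tau^2\to0$ in probability. Pass to a further subsequence on which $\tau$ converges in law to some $\tau_*$. Then
$$\sigma\sqrt T\Rightarrow\tau_*,\qquad0\le\tau_*\le1,\qquad\mathbb E\tau_*^2\le1-\varepsilon.\tag{14}$$

**Step 3: bounded Lipschitz activations.** This step includes case (b). Fix an angle $\alpha$, and let $(x,y)$ be a uniformly rotated pair of unit vectors at angle $\alpha$ in $\mathbb R^{\mathcal J}$.

Let $g_0,g'$ be independent standard Gaussians, independent of $\tau_*$, and put $g_\alpha=g_0\cos\alpha+g'\sin\alpha$. Since $r\to\infty$, the pair $\sigma(w^\top x,w^\top y)$ converges in law to $\tau_*(g_0,g_\alpha)$. Vanishing bias therefore gives
$$\mathbb Ef(\tau_*g_0)f(\tau_*g_\alpha)=\mathbb Ef(g_0)f(g_\alpha)\qquad\text{for every }\alpha .$$
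Subtracting this from the same identity at $\alpha=0$ yields
$$\mathbb E\big(f(\tau_*g_\alpha)-f(\tau_*g_0)\big)^2=\mathbb E\big(f(g_\alpha)-f(g_0)\big)^2 .$$
Divide by $\alpha^2$ and let $\alpha\to0$. Since $f$ is Lipschitz, dominated convergence gives $\mathbb E\,\mathcal D(\tau_*)=\mathcal D(1)$, where $\mathcal D(0)=0$ and
$$\mathcal D(t)=t^2\,\mathbb Ef'(tg_0)^2=\frac1{\sqrt{2\pi}}\int f'(u)^2\,t\,e^{-u^2/(2t^2)}\,du\qquad(t>0).$$
As $f$ is non-constant, $\mathcal D$ is strictly increasing. Hence $\tau_*=1$ almost surely, contradicting (14).

**Step 4: ReLU.** Let $x$ be a uniform unit vector in $\mathbb R^{\mathcal J}$, and let $y$ be an independent uniform unit vector in $\mathbb R^d$. Since $x^\top y\to0$ in probability, $\mathbb EK_f(x,y)\to1/(2\pi)$.

On the other hand, averaging the two factors of the estimator separately and using $|w|^2\le d$ gives
$$\mathbb E\widehat K(x,y)\le\frac{1+o(1)}{2\pi}\,\mathbb E\big[\sigma^2\sqrt T\big].$$
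We have $\mathbb ET\le1$ and $\|\sigma^2-1\|\to0$. The Cauchy–Schwarz inequality and the uniform integrability of $\sqrt T$ then give
$$\mathbb E\big[\sigma^2\sqrt T\big]\to\mathbb E\tau_*\le\sqrt{1-\varepsilon}.$$
So the averaged bias does not tend to zero, a contradiction. ∎
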